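# Start-State Adversarial Equilibria Are Undecidable in Two-State Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Foe-Q learns the values of an adversarial equilibrium whenever a Markov game has one. This remains true if equilibrium is required only from a start state and policies may depend on history. This paper shows that, in that setting, the guarantee cannot be extended from values to exact equilibria. For every rational discount factor in $(0,1)$, existence is undecidable with two players and two states, and some six-state game has such an equilibrium but no computable one. Underlying these results is a fixed repeated matrix game with two reward functions in which it is undecidable whether a player can guarantee a given pair of discounted values.

## 1. Introduction

A reinforcement learner facing another agent would like a policy that is both safe and stable. It should do no worse than expected if the other agent changes its behavior, and neither agent should have a reason to change. An adversarial equilibrium provides both properties. Littman (2001) showed that friend-or-foe Q-learning (FFQ) learns the values of such an equilibrium when told that the other agent is a foe, and the values of a coordination equilibrium when told that it is a friend.

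This paper examines how far that result can be pushed. FFQ's guarantee is stated for stationary policies in equilibrium at every state. It extends readily to policies that use history and are in equilibrium only from the state where play begins. One would then like an algorithm to check whether the assumed equilibrium exists, and to produce its policies. For friends, both tasks take polynomial time. For foes, both are impossible to carry out exactly, even given the whole game.

Several lines of work bear on the question. Hu and Wellman (1998) used the two kinds of equilibria to analyze Nash-Q. Zinkevich et al. (2005) showed that Q values need not determine stationary equilibrium policies. Ummels and Wojtczak (2011) and Bouyer et al. (2014) proved undecidability results for Nash equilibria in undiscounted games with three or more players.

The closest work concerns a player who must guarantee several expected rewards at once. Chen et al. (2013) proved this problem undecidable when the player is forbidden to randomize. With randomization, Brenguier and Forejt (2016) proved it decidable for two discounted rewards in turn-based games. Ashok et al. (2020) gave an approximation algorithm for turn-based reachability games, and Kamble et al. (2016) gave one for discounted repeated games.

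The main construction here shows that, with simultaneous moves, the exact problem is undecidable for two rewards and a single state, with randomization allowed. The results on adversarial equilibria follow from it. So does the undecidability of the exact value of a discounted repeated game in which one player is unsure which of two payoff matrices is in use.

### 1.1 Definitions

A *Markov game* in this paper has two players, the *learner* (player 1, who picks rows) and the *opponent* (player 2, who picks columns). It has finitely many states, finite action sets at each state, rewards $R_1,R_2$, transition probabilities, and a discount factor $0<\gamma<1$. All data are rational. The players move simultaneously and observe all past states and actions. A *repeated game* has one state.

A *policy* maps histories to distributions over actions. It is *computable* if an algorithm can approximate its probabilities, at any history, to any requested precision.

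Fix a start state $s$, and let $U_i(\pi_1,\pi_2)$ be player $i$'s expected discounted reward. The pair $\pi_1,\pi_2$ is an *adversarial equilibrium from $s$* if

$$U_1(\pi_1',\pi_2)\le U_1(\pi_1,\pi_2)\le U_1(\pi_1,\pi_2'),\tag{1}$$

$$U_2(\pi_1,\pi_2')\le U_2(\pi_1,\pi_2)\le U_2(\pi_1',\pi_2)\tag{2}$$

for all $\pi_1',\pi_2'$. It is a *coordination equilibrium from $s$* if it maximizes both $U_1$ and $U_2$. These are Littman's one-stage definitions with entire policies in place of actions.

### 1.2 Vector Rewards

Suppose each step produces a reward vector in $\mathbb R^2$. A policy *guarantees* the vector $w=(w[1],w[2])$ if, against every policy of the other player, the expected discounted reward is at least $w$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the max norm.

## 2. FFQ from a Start State

The *friend value* of player $i$ is the maximum of $U_i$ over pairs of policies. Its *foe value* $v_i(s)$ is the value of the zero-sum game in which it maximizes $U_i$ and the other player minimizes it. Under the usual assumptions on exploration and learning rates, Friend-Q and Foe-Q converge to these values (Littman, 2001). Consider the following weakenings of Littman's Conditions A and B.

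**Condition A0:** There is an adversarial equilibrium from the start state.

**Condition B0:** There is a coordination equilibrium from the start state.

Under Condition B0, Friend-Q learns the equilibrium values at the start state by definition. Littman's one-stage argument gives the same conclusion for Foe-Q under Condition A0.

**Proposition 1** *A pair $\pi_1,\pi_2$ is an adversarial equilibrium from $s$ if and only if $\pi_1$ guarantees $(v_1(s),-v_2(s))$ for the rewards $(R_1,-R_2)$ and $\pi_2$ guarantees $(v_2(s),-v_1(s))$ for the rewards $(R_2,-R_1)$. Its payoffs are then the foe values.*

**Proof:** Equation 1 says that the pair is a saddle point of $U_1$. This holds exactly when both policies are optimal in that zero-sum game, and then $U_1=v_1(s)$. Equation 2 says the same of $U_2$. ■

Several versions of the existence question can be answered.

**Proposition 2** *(a) Condition B0 can be decided in polynomial time, and an equilibrium found when it holds. (b) It is decidable whether a game has an adversarial equilibrium from every state. In particular, Condition A0 is decidable for one-state games. (c) Condition A0 is decidable for turn-based games, in which only one player has a choice at each state.*

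**Proof:** For (a), solve the three Markov decision processes over joint actions with rewards $R_1$, $R_2$ and $R_1+R_2$. Condition B0 holds exactly when the third value at the start state is the sum of the first two. An optimal deterministic policy for the third is then an equilibrium.

For (b), a policy that is optimal from $s$ in both zero-sum games must begin with a mixed action that is optimal in both of the corresponding one-stage games at $s$. Conversely, a stationary policy that uses such an action at every state is optimal in both games (Shapley, 1953). Since the foe values are the unique solutions of Shapley's equations, the existence of these actions is a first-order statement about the reals. It is therefore decidable (Tarski, 1951).

For (c), the foe values of a turn-based game are rational and computable. Brenguier and Forejt (2016, Corollary 7) showed that it is decidable whether a player can guarantee a given pair of discounted values in such a game. Apply their result to each player in Proposition 1. ■

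The smallest case left is that of two states and simultaneous moves.

## 3. Repeated Games That Compute

This section builds a repeated game in which keeping a guarantee forces the learner to run a program. The learner remembers a *promise*, the vector it still has to deliver, as in Abreu et al. (1990). A promise on a certain curve encodes a machine configuration, and the only way to keep it is to move to the promise that encodes the next configuration.

There are two obstacles. Rewards are linear in the learner's mixed action, while the updates are nonlinear. Also, the game has no states with which to stop the learner from blending different instructions. Section 3.2 deals with both.

### 3.1 Interval Maps

An *interval map* is a function $\varphi:D\to[0,1]$, where $D\subseteq[0,1]$ is a finite union of disjoint closed intervals with distinct rational endpoints. On each interval, $\varphi=A/B$ for rational polynomials of degree at most two, and $B$ has no zero there. A point $x$ *survives* if $x,\varphi(x),\varphi(\varphi(x)),\ldots$ all lie in $D$.

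A counter machine has instructions that increment a counter, test a counter and decrement it if it is positive, or halt. Such machines compute all partial computable functions (Minsky, 1967). Kurganskyy et al. (2007) showed that one-dimensional piecewise rational maps are computationally universal. A proof is included here because the intervals must be separated.

**Lemma 3** *Given a counter machine, one can compute an interval map and a rational $\xi\in(0,1]$ such that $2^{-m}\xi$ survives if and only if the machine runs forever on input $m$.*

**Proof:** Store the counters as the exponents of distinct primes in an integer $N$, initially $2^m$. First consider a system with finitely many modes and a register $y\in[0,1]$. Each instruction has a mode, in which $y=1/N$. A halting mode has no move. Incrementing the counter with prime $p$ is the move $y\mapsto y/p$.

To test that counter, apply $y\mapsto 2y/(2+y^2)$, which makes $1/y=N+1/(2N)$. Then enter a loop with modes indexed by $r$ modulo $p$, starting at $r=1$. The loop maintains

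$$1/y=M+1/(2N),\qquad N\equiv M-1+r \pmod p$$

for an integer $M\ge1$. It has two moves.

- On $[0,1/2]$, where $y$ lies if $M\ge2$, apply $y\mapsto y/(1-y)$ and increase $r$ by one. This lowers $M$ by one.
- On $[2/3,1]$, where $y$ lies if $M=1$, apply $y\mapsto2(1-y)/y$ and leave the loop. This restores $y=1/N$.

On leaving, $N\equiv r$. If $r\not\equiv0$, the counter is zero and the system goes to the corresponding instruction. Otherwise, it passes through a mode that applies $y\mapsto py$ on $[0,1/p]$ and goes to the other instruction.

Number the modes $0,\ldots,J-1$, with the initial mode first. Represent mode $j$ and register $y$ by $(2j+y)/(2J)$, and take $\xi=1/(2J)$. ■

### 3.2 Plans

Let

$$G(x)=x^2+10^{-8}x^9\qquad(-4\le x\le4).$$

On this interval, $0\le G\le17$, $|G'|\le9$ and $1\le G''\le3$. Extend $G$ to $\mathbb R$ by its tangent lines at $\pm4$.

Every reward vector can be written uniquely as

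$$\langle x,y\rangle=(18x-y,\,-18x-y).$$

Call $x$ its *position* and $e(\langle x,y\rangle)=G(x)-y$ its *excess*. The vectors with no excess form the curve $\Gamma(x)=\langle x,G(x)\rangle$. As a function of the two rewards, $e$ has gradient

$$q(x)=\left(\tfrac12+\tfrac{G'(x)}{36},\ \tfrac12-\tfrac{G'(x)}{36}\right),$$

whose entries are at least $1/4$ and sum to one. Hence, for $\delta\ge0$,

$$e(w)-\|\delta\|\le e(w-\delta)\le e(w)-\|\delta\|/4.\tag{3}$$

For $x\in[0,1]$ and $w=\langle x',y'\rangle$, the quantity $q(x)\cdot(w-\Gamma(x))$ equals $G(x)+G'(x)(x'-x)-y'$. This is at most $e(w)$, with equality only if $x'=x$. Therefore,

$$e(w)\le0\ \text{ and }\ w\ne\Gamma(x)\quad\Longrightarrow\quad q(x)\cdot w<q(x)\cdot\Gamma(x).\tag{4}$$

Let $\Omega=\{\langle x,y\rangle:|x|\le4,\ 0\le y\le17\}$. A *plan* is a tuple $z=(w_0,\ldots,w_k)\in\Omega^{k+1}$. Here, $w_0$ is the current promise and $w_b$ is the promise to be adopted if the opponent plays column $b$. Write

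$$e^+(z)=\max\{0,e(w_1),\ldots,e(w_k)\}.$$

Positions in $[0,1]$ will hold configurations. Positions in $L=[-4,-2]\cup[2,4]$ will be used to check arithmetic. The first lemma shows that any strictly convex polynomial inequality of degree at most nine can be checked by linear constraints and promises on $\Gamma(L)$.

**Lemma 4** *Let $F$ be a rational polynomial of degree at most nine with $F''>0$ on a closed interval $I$ with distinct rational endpoints. Given a rational $\eta>0$, one can compute $k$ and a rational polytope of tuples $(s,t,w_1,\ldots,w_k)\in I\times\mathbb R\times\Omega^k$ on which*

$$F(s)-t\le\eta\max\{0,e(w_1),\ldots,e(w_k)\}.$$

*For each $s\in I$, the polytope contains a tuple with $t=F(s)$ and every $w_b\in\Gamma(L)$.*

**Proof:** Rescale so that $I=[0,1]$. Choose ten distinct rationals $a\in[2,3]$. Let $\chi_1,\ldots,\chi_{20}$ be the maps $u\mapsto\pm(a+u)$, which send $[0,1]$ into $L$, and put $\psi_j=G\circ\chi_j$. We have

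$$G(a+u)+G(-a-u)=2(a+u)^2,$$
$$G(a+u)-G(-a-u)=2\cdot10^{-8}(a+u)^9.$$

By the first identity, $\sum_j\psi_j$ is $20u^2$ plus an affine function. By the second, the $\psi_j$ span all polynomials of degree at most nine, since ten distinct translates of $u^9$ do.

For $0\le i<n$, let $\Delta_i(u)=F((i+u)/n)-F(i/n)$. Up to an affine function, $n^2\Delta_i$ is $F''(i/n)u^2/2$ plus a polynomial with coefficients $O(1/n)$, uniformly in $i$. Expanding that polynomial in a fixed basis chosen among the $\psi_j$ gives

$$\Delta_i=\ell_i+\sum_jc_{ij}\psi_j,\qquad c_{ij}=n^{-2}\big(F''(i/n)/40+O(1/n)\big),$$

with $\ell_i$ affine and all coefficients rational. For large $n$, the $c_{ij}$ are positive and their total over $i$ and $j$ is at most $\eta$. Such an $n$ can be found by search.

Let the polytope consist of the tuples

$$s=\frac1n\sum_iu_i,\qquad t=F(0)+\sum_i\ell_i(u_i)+\sum_{i,j}c_{ij}y_{ij},\qquad w_{ij}=\langle\chi_j(u_i),y_{ij}\rangle,$$

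for $u_i\in[0,1]$ and $y_{ij}\in[0,17]$. Then

$$t+\sum_{i,j}c_{ij}\,e(w_{ij})=F(0)+\sum_i\Delta_i(u_i)\ge F(s).$$

The inequality holds because $\sum_i\Delta_i(u_i)$ is the integral of the increasing function $F'$ over a subset of $[0,1]$ of length $s$. This proves the first claim. For the second, choose the $u_i$ so that the subset is $[0,s]$, and put $y_{ij}=\psi_j(u_i)$. ■

The next lemma forces one piece of an interval map. It charges the learner a small multiple of a squared error, an idea that Boldrin and Montrucchio (1986) used to make arbitrary smooth maps optimal in concave dynamic programs. Here, the charge has to be assembled from the checks of Lemma 4.

**Lemma 5** *Let $I$ be one of the intervals of an interval map $\varphi$. Given a rational $\eta>0$, one can compute a rational polytope of plans, in each of which $w_0$ has a position $x\in I$, such that:*

*(a) every plan satisfies $e(w_0)\le\eta\,e^+(z)$;*

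*(b) if $e(w_0)=e^+(z)=0$, then $w_1=\Gamma(\varphi(x))$;*

*(c) for each $x\in I$, some plan has $w_0=\Gamma(x)$, $w_1=\Gamma(\varphi(x))$ and $w_2,\ldots,w_k\in\Gamma(L)$.*

**Proof:** Write $\varphi=A/B$, scaled so that $B^2\ge1$ on $I$. Define polynomials in $x$, of degree at most eight, by

$$f_1=2(B^2-1),\qquad f_2=-4AB,\qquad f_3=A^2-f_1^2-f_2^2.$$

Note that $f_1\ge0$ on $I$. Let $F(u)=u^2-(u^4+u^2)/16-G(u)/4$. On $[0,1]$, $F''\ge2-14/16-3/4>0$. Expanding the squares verifies that

$$(Bu-A)^2=(u^2/4+f_1)^2+(u/4+f_2)^2+F(u)+f_3+G(u)/4.\tag{5}$$

Choose a rational $\theta\in(0,1]$ so that the six polynomials $G\pm\theta f_i$ have positive second derivatives on $I$. Introduce variables $x\in I$, $u\in[0,1]$, $y\in[0,17]$ and $s,a_1,a_2,a_3,t_0,t_1,t_2,t_3\in[-R,R]$. Consider the ten inequalities

$$G(x)\pm\theta f_i(x)\le t_0\pm\theta a_i\qquad(i=1,2,3),$$
$$u^2\le s,\qquad(s/4+a_1)^2\le t_1,\qquad(u/4+a_2)^2\le t_2,\qquad F(u)\le t_3.$$

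The *honest values* for $x$ have $u=\varphi(x)$, $y=G(u)$, $a_i=f_i(x)$ and equality in all ten. Take a rational $R\ge1$ that bounds them for all $x\in I$. With $C=4R+5$ and $\epsilon=\min\{\eta,\theta/C\}$, put

$$w_0=\big\langle x,\ t_0+\epsilon(t_1+t_2+t_3+a_3+y/4)\big\rangle,\qquad w_1=\langle u,y\rangle.$$

By Equation 5, honest values give $w_0=\Gamma(x)$ and $w_1=\Gamma(\varphi(x))$.

Now suppose each of the ten inequalities fails by at most $\nu\ge0$, and let $\sigma=\max_i|a_i-f_i(x)|$. The first six give

$$t_0\ge G(x)+\theta\sigma-\nu.$$

Using $\alpha^2\ge\beta^2+2\beta(\alpha-\beta)$ and $0\le u^2/4+f_1\le R+1$, the next three give

$$t_1\ge(u^2/4+f_1)^2-2(R+1)(\nu+\sigma)-\nu,$$
$$t_2\ge(u/4+f_2)^2-2(R+1)\sigma-\nu.$$

Also, $t_3\ge F(u)-\nu$, $a_3\ge f_3-\sigma$ and $y=G(u)-e(w_1)$. Equation 5 then yields

$$t_1+t_2+t_3+a_3+y/4\ge(Bu-A)^2-e(w_1)/4-C(\nu+\sigma).$$

Since $\epsilon C\le\theta\le1$, it follows that

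$$e(w_0)\le2\nu+\epsilon\,e(w_1)/4-\epsilon(Bu-A)^2.\tag{6}$$

Each of the ten inequalities bounds a strictly convex polynomial of one linear expression by a second linear expression. Replace it by the requirement that these two expressions, together with new vectors $w_b$, lie in the corresponding polytope of Lemma 4 with parameter $\eta/4$. Require $w_0\in\Omega$, and project onto $(w_0,\ldots,w_k)$. The result is a rational polytope on which Equation 6 holds with $\nu=\eta\,e^+(z)/4$.

Part (a) is immediate from Equation 6. In part (b), $\nu=0$ and $e(w_1)\le0$, so Equation 6 forces $e(w_1)=0$ and $Bu=A$. Honest values give part (c). ■

The pieces can now be merged. Blending them does not pay, because the curvature of $G$ costs more than the blend can gain.

**Lemma 6** *Given an interval map $\varphi$ and a rational $\gamma\in(0,1)$, one can compute a rational polytope $Z$ of plans such that:*

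*(a) every plan satisfies $e(w_0)\le(\gamma/8)\,e^+(z)$;*

*(b) if $w_0=\Gamma(x)$ with $x\in[0,1]$ and $e^+(z)=0$, then $x\in D$ and $w_1=\Gamma(\varphi(x))$;*

*(c) each $x\in D\cup L$ has an "honest plan" in $Z$ with $w_0=\Gamma(x)$ and $w_1,\ldots,w_k\in\Gamma(L)$, except that $w_1=\Gamma(\varphi(x))$ if $x\in D$.*

**Proof:** Let $D\cup L$ consist of $J$ intervals, any two at distance at least $d>0$. Choose a rational $\eta\in(0,\gamma/8]$ with $106\eta<d^2/(2J)$. For each interval of $D$, take the polytope of Lemma 5. For each interval of $L$, take that of Lemma 4 with $F=G$, setting $w_0=\langle s,t\rangle$ and requiring $w_0\in\Omega$. Pad the tuples to a common length with $\Gamma(2)$. Let $Z$ be the convex hull of these $J$ polytopes. Part (c) holds by construction.

Write $z\in Z$ as a convex combination $\sum_j\lambda_jz^j$, with $z^j$ in the $j$th polytope, and let $x^j$ be the position of $w_0^j$. Number the polytopes so that $\lambda_1\ge1/J$, and put $\rho=1-\lambda_1$. Since $G''\ge1$,

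$$\sum_j\lambda_je(w_0^j)-e(w_0)\ge\frac12\sum_{i<j}\lambda_i\lambda_j(x^i-x^j)^2\ge\frac{\rho d^2}{2J}.$$

The vectors $w_b$ and $w_b^1$ differ by at most $8\rho$ in $x$ and $17\rho$ in $y$. As $|G'|\le9$, this gives $e^+(z^1)\le e^+(z)+89\rho$. For the other plans, $e^+(z^j)\le17$. Applying $e(w_0^j)\le\eta\,e^+(z^j)$ to each term,

$$e(w_0)\le\eta\,e^+(z)-\left(\frac{d^2}{2J}-106\eta\right)\rho.$$

This proves (a). Under the hypotheses of (b), it forces $\rho=0$. Then $z$ lies in one of the polytopes of Lemma 5, and part (b) of that lemma applies. ■

### 3.3 The Game

The learner might choose a plan whose $w_0$ overstates what it delivers. The next lemma shows that this does not help. In it, $g_h$ plays the role of the vector actually delivered after the opponent has played the columns $h$.

**Lemma 7** *Let $Z$ be as in Lemma 6. For each finite word $h$ over $\{1,\ldots,k\}$, let $z_h\in Z$ and $g_h\in\mathbb R^2$. Suppose that the $g_h$ are bounded and that, for all $h$ and $1\le b\le k$,*

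$$g_h\le w_0(z_h),\qquad g_h\le w_0(z_h)-\gamma w_b(z_h)+\gamma g_{hb}.\tag{7}$$

*Then $e(g_h)\le0$ for all $h$. Moreover, if $g_h\ge\Gamma(x)$ with $x\in[0,1]$, then $g_h=w_0(z_h)=\Gamma(x)$, $x\in D$ and $g_{h1}\ge\Gamma(\varphi(x))$.*

**Proof:** Let $E=\sup_h\max\{0,e(g_h)\}$, which is finite. Fix $h$, write $w_b$ for $w_b(z_h)$, and let $\delta=w_0-g_h\ge0$. Equation 7 gives $g_{hb}\ge w_b-\delta/\gamma$. By Equation 3, $e^+(z_h)\le E+\|\delta\|/\gamma$. Equation 3 and Lemma 6(a) now give

$$e(g_h)\le e(w_0)-\|\delta\|/4\le\gamma E/8-\|\delta\|/8.$$

Thus, $E\le\gamma E/8$, and so $E=0$.

If $g_h\ge\Gamma(x)$, then $g_h=\Gamma(x)$, because $e$ is strictly increasing. The displayed inequality forces $\delta=0$. Hence $w_0=\Gamma(x)$, $e^+(z_h)=0$ and $g_{h1}\ge w_1$. Lemma 6(b) finishes the proof. ■

**Theorem 8** *Given an interval map $\varphi$ and a rational $\gamma\in(0,1)$, one can compute a repeated game with rewards in $\mathbb Q^2$ in which:*

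*(a) every vector $w$ that the learner can guarantee has $e(w)\le0$;*

*(b) the learner can guarantee $\Gamma(x)$ for all $x\in L$;*

*(c) for $x\in[0,1]$, the learner can guarantee $\Gamma(x)$ if and only if $x$ survives.*

*In particular, for each such $\gamma$ there is a fixed repeated game in which it is undecidable whether a given rational vector can be guaranteed.*

**Proof:** The rows are the vertices of $Z$. Rewards will be affine in the plan, so the expected reward of a mixed action depends only on its mean $z\in Z$. Column $b\in\{1,\ldots,k\}$ pays $w_0-\gamma w_b$.

Two more columns let the opponent claim one coordinate of the promise. For $i=1,2$, compute by linear programming

$$V_i=\max_{z\in Z}\ \min\left\{w_0[i],\ \min_{1\le b\le k}\frac{w_0[i]-\gamma w_b[i]}{1-\gamma}\right\}.$$

Column $*_i$ pays $w_0[i]-\gamma V_i$ in coordinate $i$. Let the rational $K$ bound, in absolute value, the coordinates of $w_0$ and all rewards defined so far. In its other coordinate, column $*_i$ pays $K/(1-\gamma)$.

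A plan attaining $V_i$ earns at least $(1-\gamma)V_i$ in coordinate $i$ against every column. Conversely, by the definition of $V_i$, each plan earns at most that much against some column.

*Keeping promises.* Suppose $x$ survives or lies in $L$. The learner plays a mixed action whose mean is an honest plan for $x$. After column $b$, it replaces $x$ by the position $x'$ of $w_b$, which again survives or lies in $L$. The expected reward for the step is $\Gamma(x)-\gamma\Gamma(x')$, so these rewards telescope.

After column $*_i$, the learner plays a plan attaining $V_i$ forever. Counting from the step at which $*_i$ is played, it receives at least $w_0[i]$ in coordinate $i$. In the other coordinate, it receives at least $K/(1-\gamma)-\gamma K/(1-\gamma)=K$. The current promise is therefore met. This proves (b) and the "if" part of (c).

*Limits on promises.* Suppose a policy guarantees $w$. For any finite sequence $h$ of columns, let $z_h$ be the expected plan that the policy plays next when the opponent plays $h$ without regard to the learner's actions. Let $g_h[i]$ be the infimum, over fixed infinite continuations of $h$, of the expected discounted reward in coordinate $i$ from that step on. These vectors are bounded, and $w\le g_\emptyset$.

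We have $g_h[i]\le V_i$, because each successive column can be chosen to hold the expected plan to $(1-\gamma)V_i$. Continuing with $*_i$ therefore shows that $g_h[i]\le w_0(z_h)[i]$. Continuing with $b$ gives the second part of Equation 7. Lemma 7 applies, and $e(w)\le e(g_\emptyset)\le0$, which is (a). If $w=\Gamma(x)$ with $x\in[0,1]$, applying the lemma along $h=\emptyset,1,11,\ldots$ shows that $x$ survives.

For the last statement, apply Lemma 3 to a machine whose halting set is undecidable. The vectors $\Gamma(2^{-m}\xi)$ are rational and computable from $m$. ■

## 4. Examples

This section gives two Markov games. Their rewards are listed as vectors $(R_1,-R_2)$, so that the learner's task in Proposition 1 is to guarantee a vector.

Both games begin at a *gate*. At this state, the learner has one action and the opponent has two. If the opponent chooses **wait**, the reward is zero and the state is unchanged. If it chooses **enter**, the reward is $-\gamma\Gamma(x)$, for a specified $x\in[0,1]$, and play moves to the rest of the game, never to return.

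The first example is a gate followed by a repeated game.

**Theorem 9** *For every rational $\gamma\in(0,1)$, Condition A0 is undecidable for two-player, two-state games. This holds even if transitions are deterministic and controlled by the opponent, both foe values at the start state are zero, and the game is fixed apart from the rewards for one joint action at the start state.*

**Proof:** Let the second state be the fixed game of Theorem 8, and use $x=2^{-m}\xi$ at the gate. Only the rewards for **enter** depend on $m$.

Waiting forever gives both players zero, whatever the learner's policy. Since $|G'|<18$, the first coordinate of $\Gamma$ is increasing and the second is decreasing. By Theorem 8(b), the learner can ensure $U_1\ge0$ by guaranteeing $\Gamma(4)$ after entry. Alternatively, it can ensure $U_2\le0$ by guaranteeing $\Gamma(-4)$. Thus, both foe values are zero, and waiting forever meets the opponent's requirement in Proposition 1.

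Condition A0 therefore holds exactly when the learner can guarantee $(0,0)$ from the gate. This is possible exactly when it can guarantee $\Gamma(x)$ in the repeated game. By Theorem 8(c) and Lemma 3, that happens exactly when the machine runs forever on input $m$. ■

The second example shows that being told that an equilibrium exists is not enough.

**Theorem 10** *For every rational $\gamma\in(0,1)$, there is a two-player, six-state game with deterministic transitions that satisfies Condition A0, but in which the learner's policy is uncomputable in every adversarial equilibrium from the start state.*

**Proof:** Take a counter machine that, on input $m$, simulates the $m$th Turing machine on input $m$. If the output is $c\in\{0,1\}$, it stops at a halting instruction labeled $c$. Otherwise, it runs forever. Apply Lemma 3 and write $x_m=2^{-m}\xi$. Let $\varphi_c$ be the resulting map, extended by the identity on the mode of halting instruction $1-c$.

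The point $x_m$ survives under $\varphi_c$ unless the $m$th Turing machine outputs $c$ on input $m$. Hence each $x_m$ survives under at least one of the two maps. However, no computable function $c(m)$ always names such a map, as it would fail at its own index.

The states are the gate, **count**, **choose**, an absorbing state with zero rewards, and the repeated games $M_0,M_1$ that Theorem 8 builds from $\varphi_0,\varphi_1$. The gate uses $x_0$ and leads to **count**. There, the rows are the vertices of the polytope of Lemma 6 for the map $x\mapsto x/2$ on $[0,1]$. The columns are:

- $b\in\{1,\ldots,k\}$, which pays $w_0-\gamma w_b$ and stays at **count**;
- **stop**, which pays $w_0$ and moves to the zero-reward state;
- **ask**, which pays $(1-\gamma^2)w_0$ and moves to **choose**.

At **choose**, the reward is zero and the learner selects $M_0$ or $M_1$.

The learner can guarantee $\Gamma(x_0)$ from **count** by playing honest plans. Its position $x$ is always some $x_m$ or a point of $L$. After **ask**, it selects a game $M_c$ in which $\Gamma(x)$ can be guaranteed, which supplies the remaining $\gamma^2\Gamma(x)$. This policy and waiting forever satisfy Equations 1 and 2 with payoffs zero. So Condition A0 holds, and both foe values at the gate are zero.

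Now take any adversarial equilibrium. By Proposition 1, if the opponent enters at once, the learner's policy guarantees $\Gamma(x_0)$ from **count**. For words $h$ over $\{1,\ldots,k\}$, define $z_h$ and $g_h$ as in Theorem 8, but let the opponent use an arbitrary policy once play leaves **count**. Column **stop** gives the first part of Equation 7, and column $b$ gives the second. Lemma 7 shows that $g_h=w_0(z_h)=\Gamma(x_m)$ when $h$ consists of $m$ ones.

Let the opponent play these $m$ ones and then **ask**. Let $\omega$ range over the learner's finitely many action sequences up to and including its selection $c(\omega)$. Let $g^\omega$ be the largest vector that its policy then guarantees in $M_{c(\omega)}$. Since the opponent observes $\omega$,

$$\Gamma(x_m)=g_h\le(1-\gamma^2)\Gamma(x_m)+\gamma^2\sum_\omega\Pr(\omega)\,g^\omega.$$

Every $g^\omega$ has $e(g^\omega)\le0$, by Theorem 8(a). Taking the inner product with $q(x_m)$ and using Equation 4 shows that $g^\omega=\Gamma(x_m)$ whenever $\Pr(\omega)>0$. For each such $\omega$, Theorem 8(c) says that $x_m$ survives under $\varphi_{c(\omega)}$.

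If the policy were computable, one could approximate the probabilities $\Pr(\omega)$ until one was seen to be positive, and output $c(\omega)$. This would be a computable function of the kind ruled out above. ■

In both examples, the foe values at the start state are simply zero. The difficulty lies in finding one policy that protects the learner's value and also holds the opponent to its own.

## 5. Discussion

The lower bounds can be compared with three neighboring problems.

**approximate equilibria:** Exactness is essential to both theorems, and Theorem 9 cannot be raised to a higher level of undecidability.

**Proposition 11** *Failure of Condition A0 is recursively enumerable, so deciding the condition is equivalent to the halting problem. When it holds, one can compute policies satisfying Equations 1 and 2 to within any given rational $\epsilon>0$.*

**Proof:** Let $\tau_T=\gamma^TR_{\max}/(1-\gamma)$, where $R_{\max}$ bounds the absolute rewards. For each player, consider the policies whose first $T$ steps guarantee the vector in Proposition 1 to within $\tau_T$. These sets are compact in the product topology and decrease with $T$. Their intersection is the set of policies that guarantee the vector exactly. Thus, Condition A0 fails exactly when one of the sets is empty.

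Each set is described by a first-order formula over the reals in finitely many probabilities. Emptiness can therefore be decided, and a member found when there is one. Any two members, one for each player, satisfy Equations 1 and 2 to within $4\tau_T$. ■

**an informed opponent:** In the model of Aumann and Maschler (1995), one of two zero-sum payoff matrices is drawn once from a known prior and revealed only to the minimizer. The game is then repeated, with actions observed and payoffs hidden. Exact discounted planning with hidden state is known to be undecidable (Madani et al., 2003). Against an opponent, one hidden bit that never changes is enough.

**Corollary 12** *For every rational $\gamma\in(0,1)$, there are two fixed rational matrices for which it is undecidable, given a rational prior and a rational threshold, whether the discounted value of this game is at least the threshold.*

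**Proof:** Use the two coordinates of the fixed game in Theorem 8, with prior $q(x)$ and threshold $q(x)\cdot\Gamma(x)$. The informed player minimizes each coordinate separately. The value is therefore the maximum of $q(x)\cdot w$ over vectors $w$ that can be guaranteed, and it is attained because the space of policies is compact. By Theorem 8 and Equation 4, it reaches the threshold exactly when $x$ survives. ■

**smaller games:** By Proposition 2, Theorem 9 fails with one state and fails for turn-based games. Its action sets are fixed but very large. How few actions suffice is left open, as is the smallest number of states in Theorem 10.

## 6. Conclusions

FFQ learns the right values at the start state under weaker conditions than those originally stated. Under these conditions, its two cases separate sharply. A coordination equilibrium can be recognized and constructed in polynomial time. An exact adversarial equilibrium cannot be recognized by any algorithm, and a game may have only uncomputable ones.

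An algorithm that is to return adversarial equilibrium policies in every game it accepts must therefore give something up. Requiring equilibrium at every state, as Littman's Condition A does, is one way to make the task solvable. Accepting a small error is another.
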